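# Criteria for Convexity of Nonlinear Images of Boxes and Decomposable Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**—Under general position assumptions on the first derivative, we determine the nonlinear mappings into $\mathbb R^m$ that take sets given by coordinatewise or pointwise constraints to convex sets. A $C^1$ mapping of $n\ge3$ variables takes small cubes to convex sets if and only if it is an affine image of the solution of a linear system whose $j$th equation depends only on the $j$th variable. An analytic mapping on a separable nonatomic $L^1$ space obeys Lyapunov's convexity theorem locally if and only if it is generated by a linear Fredholm equation. For mappings with regular kernels on $L^\infty[0,1]$ and uniformly small constraints, the corresponding criterion involves a singular integral equation.

## 1. INTRODUCTION

Which nonlinear mappings $F\colon\mathbb R^n\to\mathbb R^m$ take small cubes to convex sets?

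A cube is a ball of the norm $\|\cdot\|_p$ with $p=\infty$. For $p=2$, Polyak's convexity principle [14] says that small balls have convex images whenever $F'$ is Lipschitz and surjective. Ledyaev [9] deduced the same conclusion for $1<p\le2$ from his tangential criterion for convexity; see also [2, 19]. The principle fails for $2<p<\infty$ [16] and for $p=\infty$ [19]. Yet $p=\infty$ is the case of independent bounds on parameters and, in function spaces, of bounded controls.

Some nonlinear mappings do have the required property. For example,
$$F(u)=(u_1,\ u_1u_2,\ u_1u_2u_3)$$
takes every box in the positive octant to a convex polytope. The reason is that $x=F(u)$ solves the linear system $x_1=u_1$, $x_2=u_2x_1$, $x_3=u_3x_2$, in which each parameter enters only one equation. We prove that, in general position, convexity always comes from a hidden linear system of this kind.

**Theorem 1.1.** *Let $\Pi\subset\mathbb R^n$, $n\ge3$, be an open box. Let $F\colon\Pi\to\mathbb R^m$ be a $C^1$ mapping any three of whose partial derivatives are linearly independent at every point. The following are equivalent:*

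(i) *every point of $\Pi$ has a neighborhood in which all closed cubes have convex images;*

(ii) *all closed boxes in $\Pi$ have convex images;*

(iii) *every two-dimensional coordinate section of $\Pi$ is mapped into a plane;*

(iv) *there are a vector $y_0$ and a constant $m\times n$ matrix $L$ such that*
$$F(u)=y_0+LA(u)^{-1}b(u),\tag{1.1}$$
*where $A(u)$ is an invertible $n\times n$ matrix, and the $j$th row of $A$ and the $j$th entry of $b$ are $C^1$ functions of $u_j$ alone.*

Lebourg asked whether Polyak's local principle can be made global (his questions are quoted in [9]). For these mappings and $p=\infty$, the local property already implies the global one.

Our main result concerns a continuum of variables. Let $(\Omega,\mu)$ be a countably generated nonatomic probability space, and let $\mathbb B$ be the open unit ball of $L^1=L^1(\Omega;\mathbb R^k)$. A set $D\subset L^1$ is *decomposable* if $u1_E+v1_{\Omega\setminus E}\in D$ for all $u,v\in D$ and all measurable $E$. Every constraint $u(t)\in U(t)$ defines such a set. An example is the *interval*
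$$[u,v]:=\{u+\theta(v-u)\colon\ \theta\colon\Omega\to[0,1]\text{ is measurable}\}.$$
By Lyapunov's theorem [11, 1], a bounded linear mapping $L^1\to\mathbb R^m$ takes decomposable sets to convex sets. We ask which nonlinear mappings do the same.

Let $F$ be analytic near $0\in L^1$, with values in $\mathbb R^m$. Its derivatives have bounded kernels:
$$F'(u)v=\int a_u(t)v(t)\,dt,\qquad F''(u)(v,w)=\iint Q_u(s,t)(v(s),w(t))\,ds\,dt.$$
Here $dt$ stands for $d\mu(t)$.

**Assumption 1.1.** There is $c>0$ such that $|a_0(t)e|\ge c|e|$ for almost all $t$ and all $e\in\mathbb R^k$. For almost all $(r,s,t)$ there are $e,e',e''$ such that $a_0(r)e$, $a_0(s)e'$, $a_0(t)e''$ are linearly independent.

For $k\ge3$ the second condition follows from the first.

**Theorem 1.2.** *Let $F$ be analytic near $0\in L^1$ and satisfy Assumption* 1.1. *The following statements, each understood to hold for some $\rho>0$, are equivalent:*

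(i) *$F(D)$ is convex for every decomposable set $D\subset\rho\mathbb B$;*

(ii) *$F([u,v])$ is convex for all $u,v\in\rho\mathbb B$;*

(iii) *there are uniformly bounded vectors $\Gamma_u(s,t)\in\mathbb R^k$ such that, for almost all $(s,t)$, all $u\in\rho\mathbb B$, and all $e,e'$,*
$$Q_u(s,t)(e,e')=\langle\Gamma_u(s,t),e'\rangle\,a_u(s)e+\langle\Gamma_u(t,s),e\rangle\,a_u(t)e';\tag{1.2}$$

(iv) *there is a bounded measurable kernel $K\colon\Omega^2\to\mathbb R^k$ such that, for $u\in\rho\mathbb B$,*
$$F(u)=F(0)+\int a_0(t)u(t)h_u(t)\,dt,\tag{1.3}$$
*where $h_u$ is the unique bounded solution of the scalar linear equation*
$$h(t)=1+\int\langle K(t,s),u(s)\rangle h(s)\,ds.\tag{1.4}$$

For instance, $F(u)$ may be the terminal output of an analytic control-affine system with any number of inputs and states. Statement (i) then says that the reachable outputs form a convex set under every pointwise constraint that is small in $L^1$.

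In Section 5 convexity is required only for constraints that are small in $L^\infty$. For scalar controls on $[0,1]$, under regularity and general position assumptions on the kernels, we again obtain a complete description (Theorem 5.1). The kernel $K$ may now have a singular part $\kappa(t)/(t-s)$. Local convexity then extends to all intervals $[u,v]$ with $|\kappa|\,|u-v|\le1$, and the constant $1$ is sharp.

The sufficiency of such linear structures is known in several settings. These include interval linear systems (Oettli and Prager [13]), rank-one bilinear systems (Brockett [4]), nonatomic Markov decision processes (Feinberg and Piunovskiy [7]), and the exponential transform in Markov's moment problem [8]. Other convexity results for reachable sets are given in [5, 15, 20], and planar multiaffine images of a cube are treated in [18]. The main contribution here is the converse: convexity produces the linear equation. To our knowledge this has not been shown before.

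We borrow two further ideas. Relation (1.2) is a continuum version of the equations of conjugate nets [6, 3], whose solutions can be constructed from linear integral equations by the dressing method [21]. The passage from intervals to decomposable sets uses Lindenstrauss's extreme point argument [10].

Section 2 collects the tools. Theorems 1.1 and 1.2 are proved in Sections 3 and 4, and Section 5 treats uniformly small constraints.

## 2. NOTATION AND AUXILIARY RESULTS

Boxes and cubes have edges parallel to the coordinate axes. The point obtained from $u\in\mathbb R^n$ by replacing $u_j$ with $t$ is written $u|_jt$. In operator formulas a function stands for multiplication by that function.

We need the linear Frobenius theorem in the following form. Let $M_1,\dots,M_n$ be continuous square matrix functions on $\Pi$. Suppose that for $l\ne j$ the derivatives $\partial_lM_j$ are continuous and
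$$R_{jl}:=\partial_lM_j-\partial_jM_l+M_lM_j-M_jM_l=0.\tag{2.1}$$
Then the system $\partial_jZ=ZM_j$ has a unique $C^1$ solution with a prescribed value at one point. Indeed, solve it by induction on a hyperplane $u_n=\mathrm{const}$ and continue the solution along $u_n$. Each $W=\partial_lZ-ZM_l$ satisfies $\partial_nW=WM_n$ and therefore vanishes.

For an analytic mapping on $L^1$ we fix everywhere defined bounded symmetric kernels of its Taylor coefficients. The differentiated series then define $a_u(t)$, $Q_u(s,t)$, and the kernel $P_u(r,s,t)$ of $F'''(u)$ at all points. For $u$ near $0$, these kernels are uniformly bounded, analytic in $u$, and uniformly Lipschitz in $u$.

The next lemma is the necessary half of the tangential criterion $S\subset x+T^{\mathrm B}_S(x)$ of [9], applied at a vertex of the image of an interval.

**Lemma 2.1.** *Let $F([u,u+v])$ be convex. Suppose that there are $L>0$ and $\nu\in\mathbb R^m$ such that, for all $u'\in[u,u+v]$,*
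$$\|a_{u'}-a_u\|_\infty\le L\|u'-u\|_1,\qquad\langle\nu,a_{u'}(t)v(t)\rangle\ge|v(t)|\quad\text{a.e.}\tag{2.2}$$
*If $\langle\lambda,a_u(t)v(t)\rangle\ge0$ a.e., then $\langle\lambda,F(u+v)-F(u)\rangle\ge0$.*

**Proof.** Integration of the second inequality in (2.2) gives
$$\langle\nu,F(u+\theta v)-F(u)\rangle\ge\|\theta v\|_1\qquad(0\le\theta\le1).\tag{2.3}$$
By convexity, for $0<\varepsilon<1$ there is a function $\theta$ such that
$$F(u+\theta v)-F(u)=\varepsilon\,(F(u+v)-F(u)).$$
Then $\|\theta v\|_1=O(\varepsilon)$ by (2.3). Hence the left side is $F'(u)(\theta v)+O(\varepsilon^2)$. Apply $\lambda$, divide by $\varepsilon$, and let $\varepsilon\to0$. □

Call a pair or a triple of points of $\Omega$ *regular* at $u$ if one can choose a vector $e_t$ for each of its points $t$ so that the vectors $a_u(t)e_t$ are independent. Such choices then form an open dense set. For a regular pair, (1.2) is a linear system of full column rank for $\Gamma_u(s,t)$ and $\Gamma_u(t,s)$. These vectors are therefore smooth rational functions of $a_u(s)$, $a_u(t)$, and $Q_u(s,t)$.

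Given $e_r,e_s,e_t$, put $\Gamma_{ts}=\langle\Gamma_u(t,s),e_s\rangle$, and similarly for the other pairs. Let $\partial_r$ denote the kernel of the derivative with respect to $u$, evaluated at $r$ and applied to $e_r$.

**Lemma 2.2** (Darboux equations). *Suppose that, for almost all pairs,* (1.2) *holds throughout a neighborhood of $u$. Then for almost all triples regular at $u$,*
$$\partial_r\Gamma_{ts}=\Gamma_{tr}\Gamma_{rs}+\Gamma_{ts}\Gamma_{sr}-\Gamma_{ts}\Gamma_{tr}.\tag{2.4}$$

**Proof.** With $x_t=a_u(t)e_t$, relation (1.2) reads $\partial_sx_t=\Gamma_{ts}x_t+\Gamma_{st}x_s$. Differentiating it, we find that $P_u(r,s,t)(e_r,e_s,e_t)$ equals
$$(\partial_r\Gamma_{ts}+\Gamma_{ts}\Gamma_{tr})x_t+(\partial_r\Gamma_{st}+\Gamma_{st}\Gamma_{sr})x_s+(\Gamma_{rt}\Gamma_{ts}+\Gamma_{rs}\Gamma_{st})x_r.$$
This expression is unchanged when $r$ and $t$ are interchanged. If $x_r,x_s,x_t$ are independent, comparison of the coefficients of $x_t$ gives (2.4). The other choices of vectors follow by continuity. □

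Finally, let $\mathcal H$ be the space of Hölder functions of exponent $1/2$ on $[0,1]$, and let $\mathcal H_0$ consist of those that vanish near the endpoints. We use classical properties [12, 17] of the finite Hilbert transform
$$(Hv)(t)=\mathrm{p.v.}\int_0^1\frac{v(s)}{t-s}\,ds.$$
It is bounded on $L^2$ and maps $\mathcal H_0$ into $\mathcal H$. Its commutator with any function in $\mathcal H$ is compact on $L^2$. For $\varphi\in\mathcal H_0$ and $v\in L^2$ it satisfies the Poincaré–Bertrand identity
$$H(\varphi Hv)=-\pi^2\varphi v+(H\varphi)(Hv)-H(vH\varphi).\tag{2.5}$$
In particular, the operator $v\mapsto H(\varphi Hv)+\pi^2\varphi v$ is compact.

## 3. PROOF OF THEOREM 1.1

The implication (ii) ⇒ (i) is immediate.

(i) ⇒ (iii). Fix $u^0\in\Pi$ and $i\ne j$. Choose $\lambda$ orthogonal to $\partial_iF(u^0)$ and $\partial_jF(u^0)$, but to no other partial derivative at $u^0$. By the independence assumption, such vectors span the orthogonal complement of these two derivatives. Also choose a linear map $J\colon\mathbb R^m\to\mathbb R^2$ for which $J\partial_iF(u^0)$ and $J\partial_jF(u^0)$ are independent.

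Near $u^0$ we may use the coordinates $p=JF(u)$ and $z=(u_l)_{l\ne i,j}$. Write $\langle\lambda,F\rangle=g(p,z)$. At the point $(p^0,z^0)$ corresponding to $u^0$ we have
$$\partial_pg=0,\qquad\partial_{u_l}g=\langle\lambda,\partial_lF(u^0)\rangle\ne0.$$
Thus each $\partial_{u_l}g$ has a constant sign $\varepsilon_l$ on a convex product neighborhood of this point.

Take a small square centered at $u^0$ in the $(i,j)$ section. Let $C^+$ and $C^-$ be the cubes having this square as a face and satisfying $\pm\varepsilon_l(u_l-u_l^0)\ge0$ for all $l\ne i,j$. The image of $C^+$ under $(JF,\langle\lambda,F\rangle)$ is convex. It lies in the epigraph of $g(\cdot,z^0)$ and contains the graph of this function over a disk centered at $p^0$. Hence $g(\cdot,z^0)$ is convex on the disk. The cube $C^-$ shows that it is also concave. Since its gradient vanishes at $p^0$, it is constant there.

Applying this to a basis of vectors $\lambda$, we see that near $u^0$ the section is mapped into its tangent plane. This plane is locally constant along the connected section, which proves (iii).

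(iii) ⇒ (iv). A coordinate line in direction $i$ lies in two sections whose image planes are distinct. Its image therefore lies in a straight line, which it traverses monotonically. Fix two admissible values $t_i^0<t_i^1$ of $u_i$ and put
$$X_i(u)=F(u|_it_i^1)-F(u|_it_i^0).$$
Along an $(i,j)$ section, $X_i$ and $X_j$ span a fixed two-dimensional space. Consequently,
$$\partial_jF=\eta_jX_j,\qquad\partial_jX_j=0,\qquad\partial_jX_i=\alpha_{ij}X_i+\beta_{ij}X_j\quad(i\ne j),\tag{3.1}$$
with continuous coefficients and $\eta_j>0$.

We claim that $\partial_l\partial_jF$ exists and is continuous for $l\ne j$. The point $F(u)$ is the intersection of two nonparallel lines, with directions $X_j$ and $X_l$. Hence $F=\Psi(Y_j,Y_l)$ with a smooth $\Psi$, where $Y_j=(F(u|_jt_j^0),X_j(u))$. The function $Y_j$ is $C^1$ and does not depend on $u_j$. Therefore
$$\partial_l\partial_jF=D_1D_2\Psi(Y_j,Y_l)(\partial_lY_j,\partial_jY_l)=\partial_j\partial_lF,$$
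which proves the claim. The functions $X_i$ inherit the same property.

Write (3.1) as $\partial_j\mathbf X=\mathbf XM_j$, where $\mathbf X=(F,X_1,\dots,X_n)$ has columns numbered $0,\dots,n$. By the claim, $\partial_lM_j$ is continuous for $l\ne j$, and $\mathbf XR_{jl}=0$. The form of (3.1) shows that row $0$ of $R_{jl}$ vanishes and that its $i$th column is supported in rows $i,j,l$. Any three of $X_1,\dots,X_n$ are independent, so $R_{jl}=0$.

Thus (3.1) also has an $\mathbb R^n$-valued solution $(\Phi,Z_1,\dots,Z_n)$ that equals $(0,I)$ at a chosen point $u^0$. The matrix $Z=(Z_1,\dots,Z_n)$ solves a homogeneous linear system and is invertible everywhere. Uniqueness gives
$$F=F(u^0)+L\Phi,\qquad L=(X_1,\dots,X_n)(u^0).$$

Let $A_j(t)$ be the $j$th row of $Z^{-1}(u^0|_jt)$, and put $b_j(t)=A_j(t)\Phi(u^0|_jt)$. On the hyperplane $u_j=t$, the functions $A_j(t)Z_i$ with $i\ne j$ satisfy a homogeneous linear system with zero initial data. They vanish, and so $A_j(t)\Phi=b_j(t)$ on this hyperplane. We obtain $A(u)\Phi(u)=b(u)$. Finally, $A(u)Z(u)$ is diagonal and has no zero row, so $A(u)$ is invertible.

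(iv) ⇒ (ii). Put $\Phi=A^{-1}b$ and $\ell_j(t,x)=A_j(t)x-b_j(t)$. Differentiating $A\Phi=b$ shows that $\partial_j\Phi$ is a multiple $c_j(u)$ of the $j$th column of $A(u)^{-1}$. Since $\partial_jF\ne0$, we may assume $c_j>0$ on $\Pi$, after changing the sign of the $j$th equation if necessary. For fixed $t$, Cramer's rule gives
$$\partial_j\bigl[\ell_j(t,\Phi(u))\bigr]=c_j(u)\frac{\det A(u|_jt)}{\det A(u)}>0.$$
Hence $\ell_j(t,\Phi(u))$ has the sign of $u_j-t$. The image of a box $\prod[\alpha_j,\beta_j]$ under $\Phi$ is therefore contained in the convex set
$$\{x\colon\ \ell_j(\alpha_j,x)\ge0\ge\ell_j(\beta_j,x),\ j=1,\dots,n\}.\tag{3.2}$$
Conversely, if $x$ belongs to (3.2), the intermediate value theorem gives $u_j\in[\alpha_j,\beta_j]$ with $\ell_j(u_j,x)=0$ for each $j$. Then $x=\Phi(u)$. So the image of the box under $F$ is an affine image of (3.2). □

## 4. PROOF OF THEOREM 1.2

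(i) ⇒ (ii). An interval $[u,v]$ is decomposable, and its elements have norm at most $\|u\|_1+\|v\|_1$.

(ii) ⇒ (iii). After discarding a null set and decreasing $\rho$ and $c$, we may assume that $|a_u(t)e|\ge c|e|$ on $\rho\mathbb B$. Let $L$ bound the kernels and their Lipschitz constants there, and put $\delta=\min\{\rho/3,\,c/(14L)\}$.

Fix $u\in\delta\mathbb B$, unit vectors $e,e'$, and a vector $\nu$ with $|\nu|\le7/c$. Write
$$x(s)=a_u(s)e,\qquad y(t)=a_u(t)e',\qquad q(s,t)=Q_u(s,t)(e,e'),$$
$$E=\{s\colon\langle\nu,x(s)\rangle>2\},\qquad E'=\{t\colon\langle\nu,y(t)\rangle>2\}.$$
These scalar products remain at least $1$ when $u$ is changed by at most $2\delta$ in norm. This verifies (2.2) in each application below.

**Lemma 4.1.** *Let $N=7L/(c\delta)$. For almost all $(s,t)\in E\times E'$,*
$$\langle\lambda,q(s,t)+Nx(s)\rangle\ge0\quad\text{whenever}\quad\langle\lambda,y(t)\rangle=0,\ \ \langle\lambda,x(s)\rangle>0.\tag{4.1}$$

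**Proof.** Take $S\subset E$ of positive measure, a vector $\lambda$ with $\langle\lambda,x\rangle\ge0$ on $S$, and $0<\xi<\delta$. Put
$$v=\xi e\,1_S/\mu(S),\qquad\phi=\langle\lambda,F(u+v)-F(u)\rangle.$$
Lemma 2.1 gives $\phi\ge0$. We claim that
$$\langle\lambda,a_{u+v}(t)e'\rangle\ge-N\phi\tag{4.2}$$
for almost all $t\in E'\setminus S$ with $\langle\lambda,y(t)\rangle\ge0$.

Suppose not. Since $\langle\nu,a_{u+v}(t)e'\rangle\le N\delta$, there are $\gamma>\phi/\delta$ and a set $T$ of such points, of positive measure, on which
$$\langle\lambda+\gamma\nu,a_{u+v}(t)e'\rangle\le0.$$
Put $v'=\delta e'1_T/\mu(T)$ and $d=F(u+v+v')-F(u+v)$. Lemma 2.1 on $[u+v,u+v+v']$ gives $\langle\lambda+\gamma\nu,d\rangle\le0$. The same lemma on $[u,u+v+v']$ gives $\langle\lambda,d\rangle\ge-\phi$, and (2.3) gives $\langle\nu,d\rangle\ge\delta$. Thus $\gamma\delta\le\phi$, a contradiction.

For fixed $S$, discard the exceptional sets of $t$ for all rational $\lambda$ and $\xi$. For each remaining $t\in E'\setminus S$, the admissible vectors $\lambda$ form a convex cone with $\nu$ in its interior. By continuity, (4.2) holds for all of them. If $\langle\lambda,y(t)\rangle=0$, we divide (4.2) by $\xi$ and let $\xi\to0$ to obtain
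$$\frac1{\mu(S)}\int_S\langle\lambda,q(s,t)+Nx(s)\rangle\,ds\ge0.\tag{4.3}$$

Now let $S$ range over the cells of an increasing sequence of finite partitions of $E$ that generates its $\sigma$-algebra. Choose the partitions so that the measures of the cells and the oscillations of $x$ on them tend uniformly to zero. For almost all $(s,t)$, the cells containing $s$ eventually omit $t$, and the averages of $q(\cdot,t)$ over them tend to $q(s,t)$ by the martingale convergence theorem. If $\langle\lambda,x(s)\rangle>0$, then eventually $\langle\lambda,x\rangle>0$ on these cells. So (4.3) yields (4.1). □

Suppose that $x=x(s)$ and $y=y(t)$ are independent. Then (4.1) extends by continuity to all $\lambda$ orthogonal to both vectors. It follows that
$$q=\gamma x+\gamma'y,\tag{4.4}$$
and (4.1) gives $\gamma\ge-N$. By symmetry, $\gamma'\ge-N$. Applying $\nu$ to (4.4) now bounds both coefficients from above, by a constant depending only on $c,L,\delta$.

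The restriction to $E\times E'$ loses nothing. Changing the sign of $e'$ if necessary, we have $\langle x,y\rangle\ge0$. Then $(s,t)\in E\times E'$ for a rational $\nu$ close to $(3/c)(x/|x|+y/|y|)$. Let $e,e'$ run through a countable dense symmetric subset of the sphere and pass to limits. For almost every regular pair $(s,t)$, we obtain (4.4) for all unit $e,e'$, with uniformly bounded coefficients. By homogeneity, a representation (4.4) exists for all $e,e'$.

Fix such a pair and $e'\neq0$. Modulo $y$, the linear map $e\mapsto q$ takes each $e$ to a multiple of $x$. It is therefore a constant multiple of the map $e\mapsto x$ modulo $y$. Thus, where $x$ and $y$ are independent, $\gamma$ depends only on $e'$, and likewise $\gamma'$ depends only on $e$. The identity $\gamma(e')x=q-\gamma'(e)y$ shows that $\gamma$ is linear on a dense open set, and the same holds for $\gamma'$. By continuity we obtain (1.2), with a uniform bound, for almost all regular pairs.

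Call $u$ *regular* if almost all triples are regular at $u$. By Assumption 1.1 and analyticity, for any $u$ almost every triple is regular at $\tau u$ for all but finitely many $\tau\in[0,1]$. By Fubini's theorem, $\tau u$ is regular for almost all $\tau$. Hence $\delta\mathbb B$ has a countable dense subset of regular points. For fixed $(s,t)$, solvability of (1.2) with a given bound is a closed condition on $u$. This proves (iii).

(iii) ⇒ (iv). Fix a small $u$ and consider all kernels at $\tau u$, $0\le\tau\le1$. A dot denotes $d/d\tau$. Define operators $A\colon L^1\to\mathbb R^m$ and $G\colon L^1\to L^\infty(\Omega)$ by
$$A=F'(\tau u),\qquad(Gv)(t)=\int\langle\Gamma_{\tau u}(t,s),v(s)\rangle\,ds.$$
For almost every pair, $\Gamma_{\tau u}(t,s)$ is uniquely determined except at finitely many $\tau$. It is a bounded meromorphic function of $\tau$, so we may take it to be analytic.

Lemma 2.2 applies for almost all $\tau$. Integrating (2.4) against $u(r)$ and then in $\tau$ shows that $G$ is Lipschitz in operator norm and satisfies the integral form of the equation
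$$\dot Gv=G(u\,Gv)+G(gv)-g\,Gv,\qquad g:=G(u).\tag{4.5}$$
Hence $G$ is $C^1$ and (4.5) holds. Relation (1.2) gives
$$\dot Av=A(u\,Gv+gv).\tag{4.6}$$

Introduce
$$h=\exp\int_0^\tau g\,d\tau',\qquad B=hGh^{-1},\qquad X=Ah^{-1}.\tag{4.7}$$
Then
$$\dot h=B(uh),\qquad\dot X=XuB,\qquad\frac d{d\tau}F(\tau u)=X(uh),\tag{4.8}$$
and $\dot B=BuB$. The operator $M=I+\tau uB$ satisfies $\dot M=MuB$ and $M(0)=I$. Thus $B$, $X$, and $M$ solve the same linear equation $\dot Y=YuB$. By uniqueness,
$$B=KM,\qquad X=A_0M,$$
where $A_0=F'(0)$ and $K$ is the operator with kernel $\Gamma_0$. Neither depends on $u$.

For $w=\tau uh$ we have $\dot w=M(uh)$. So (4.8) becomes
$$\dot h=K\dot w,\qquad\frac d{d\tau}F(\tau u)=A_0\dot w.$$
Integration over $[0,1]$ gives (1.4) and (1.3). The solution of (1.4) is unique when $\|K\|\,\|u\|_1<1$.

(iv) ⇒ (i). Choose $\rho_0\le\rho$ with $\rho_0\|K\|\le1/4$. For $u\in\rho_0\mathbb B$ we have $|h_u-1|\le1/3$. The function $w_u=uh_u$ is the unique solution in $L^1$ of
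$$w=u(1+Kw),$$
and $F(u)=F(0)+A_0w_u$.

Let $D\subset(\rho_0/2)\mathbb B$ be decomposable. Take $u_0,u_1\in D$ and put $W=\{w_u\colon u\in[u_0,u_1]\}$. This set is convex, because for $0\le\gamma\le1$
$$(1-\gamma)w_u+\gamma w_v=w_{\bar u},\qquad\bar u=\frac{(1-\gamma)h_uu+\gamma h_vv}{(1-\gamma)h_u+\gamma h_v}\in[u,v].$$
It is norm closed, since $u=w_u/(1+Kw_u)$. It is also dominated by an integrable function, and hence is weakly compact.

Let $y$ lie on the segment joining $F(u_0)$ and $F(u_1)$. The set $\{w\in W\colon F(0)+A_0w=y\}$ is nonempty and has an extreme point $w_u$, where $u=u_0+\theta(u_1-u_0)$.

Suppose that, for some $\varepsilon>0$, we have $u_0\ne u_1$ and $\varepsilon<\theta<1-\varepsilon$ on a set $E$ of positive measure. Since $L^\infty(E)$ is infinite-dimensional, it contains $z\ne0$ such that
$$w':=(I-uK)^{-1}\bigl(z(u_1-u_0)\bigr)\in\ker A_0.$$
For small $\eta>0$ put $w^\pm=w_u\pm\eta w'$ and $h^\pm=1+Kw^\pm$. Then
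$$w^\pm=\Bigl(u\pm\frac{\eta z}{h^\pm}(u_1-u_0)\Bigr)h^\pm,$$
so $w^\pm\in W$. This contradicts extremality. Therefore $u(t)\in\{u_0(t),u_1(t)\}$ a.e., which means that $u\in D$ and $y\in F(D)$. □

The proof identifies $K$ with $\Gamma_0$, which is determined by $F'(0)$ and $F''(0)$. This gives a rigidity statement.

**Corollary 4.1.** *Suppose that two analytic mappings satisfy Assumption* 1.1 *and statement* (ii) *of Theorem* 1.2. *If their values and first two derivatives agree at $0$, they coincide near $0$.*

**Remark 4.1.** The implication (iv) ⇒ (i) holds for arbitrary bounded $a_0$ and $K$. The choice $K=0$ gives Lyapunov's theorem, and kernels independent of $t$ give linear-fractional mappings. The bilinear systems $\dot x=Ax+\langle\ell,x\rangle Bu$, with $\langle\ell,x\rangle>0$ along the uncontrolled trajectory, correspond to Volterra kernels.

## 5. CONVEXITY OF IMAGES UNDER UNIFORMLY SMALL CONSTRAINTS

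Lemma 4.1 used controls of arbitrarily large amplitude. Without them a larger class of mappings appears. Let $k=1$, $\Omega=[0,1]$, and $\mathcal U=\{u\colon\|u\|_\infty<\rho\}$, where $\rho$ need not be small. Primes on $a_u$ denote derivatives in $t$.

**Assumption 5.1.** The mapping $F\colon\mathcal U\to\mathbb R^m$ is $C^3$, and its derivatives have kernels
$$a_u\in C^{1,1}([0,1]),\qquad Q_u\in C^{0,1}([0,1]^2),\qquad P_u\in C([0,1]^3)$$
that are bounded in these spaces uniformly in $u$. The mappings $u\mapsto a_u$ and $u\mapsto Q_u$ are $C^1$ into the indicated spaces.

This is the regularity of the terminal output of a smooth system $\dot x=f_0(t,x)+uf_1(t,x)$ whose trajectories stay in a compact set.

**Assumption 5.2.** For every $u\in\mathcal U$:

(a) $a_u(s),a_u(t)$ are independent for $s\ne t$, and $a_u(t),a_u'(t)$ are independent for all $t$;

(b) $a_u(s),a_u'(s),a_u(t),a_u'(t)$ are independent for a dense set of pairs $(s,t)$.

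Given a function $\kappa$, put
$$C_u=\cos(\pi\kappa u),\qquad S_u=\frac{\sin(\pi\kappa u)}{\pi\kappa},$$
with $S_u=u$ where $\kappa=0$.

**Theorem 5.1.** *Under Assumptions* 5.1 *and* 5.2 *the following are equivalent:*

(i) *for each $u\in\mathcal U$ there is $\delta>0$ such that $F([u,u+v])$ is convex whenever $\|v\|_\infty\le\delta$;*

(ii) *$Q_u(s,t)\in\operatorname{span}\{a_u(s),a_u(t)\}$ for all $u\in\mathcal U$ and $s\ne t$;*

(iii) *there is an operator $K=\kappa H+K_0$, where $\kappa$ is Lipschitz and $K_0$ has a bounded kernel, with the following property. For every $u\in\mathcal U\cap\mathcal H_0$ the equation*
$$C_uh=1+K(S_uh)\tag{5.1}$$
*has a unique solution $h_u\in L^2$, this solution is positive and belongs to $\mathcal H$, and*
$$F(u)=F(0)+\int_0^1a_0S_uh_u\,dt.\tag{5.2}$$

*In this case $F([u,v])$ is convex for all $u,v\in\mathcal U$ such that*
$$|\kappa(t)|\,|u(t)-v(t)|\le1\quad\text{a.e.}\tag{5.3}$$

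**Proof.** (i) ⇒ (ii). Fix $u$ and write $a=a_u$. Take an interior pair $(s,t)$ as in Assumption 5.2(b), and let $\lambda$ be orthogonal to $a(s),a(t),a'(t)$. Choose $\nu_1,\nu_2$ such that
$$\nu_1\perp a(t),a'(t),\quad\langle\nu_1,a(s)\rangle=1,\qquad\nu_2\perp a(s),\quad\langle\nu_2,a(t)\rangle=1.$$
For small $\xi,\eta\ge0$ put
$$d(\xi,\eta)=F\bigl(u+\delta1_{[s,s+\xi]}+\delta1_{[t,t+\eta]}\bigr)-F(u).$$
Let $\xi\le\eta$. The function $\langle\lambda,a\rangle$ is $O(\xi)$ on the first segment and $O(\eta^2)$ on the second. For a large constant $N$ and small $\eta$, both vectors $\pm\lambda+N(\xi\nu_1+\eta^2\nu_2)$ therefore have nonnegative scalar products with $a$ on both segments. Lemma 2.1, with $\nu=2(\nu_1+\nu_2)$, gives
$$|\langle\lambda,d\rangle|\le N\bigl(\xi\langle\nu_1,d\rangle+\eta^2\langle\nu_2,d\rangle\bigr)=O(\xi^2+\eta^3).$$
Here we used the Taylor estimates $\langle\nu_1,d\rangle=O(\xi+\eta^2)$ and $d=O(\eta)$. Taylor's formula also gives $\langle\lambda,d(\xi,0)\rangle=O(\xi^2)$. On the other hand,
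$$d(\xi,\eta)-d(\xi,0)-d(0,\eta)=\delta^2\xi\eta\,(Q_u(s,t)+o(1)).$$
Taking $\xi=\eta^{3/2}$ and letting $\eta\to0$, we get $\langle\lambda,Q_u(s,t)\rangle=0$.

Thus $Q_u(s,t)$ lies in the span of $a(s),a(t),a'(t)$. By symmetry it lies in the span of $a(s),a(t),a'(s)$. Intersecting the two spans gives (ii) for a dense set of pairs, and continuity gives it for all $s\ne t$.

(ii) ⇒ (iii). Now (1.2) defines $\Gamma_u$ off the diagonal. Regular triples are dense. Otherwise $a(r)\in\operatorname{span}\{a(s),a(t)\}$ on an open set of triples, and differentiation in $r$ would give $a(s)\in\operatorname{span}\{a(r),a'(r)\}$ there, contrary to Assumption 5.2. By Lemma 2.2 and continuity, (2.4) holds for all distinct $r,s,t$.

The bivector
$$\omega(t,s)=\frac{a_u(t)-a_u(s)}{t-s}\wedge a_u(s)$$
extends to a nowhere vanishing Lipschitz function on $[0,1]^2$. Hence
$$\Lambda_u(t,s):=(t-s)\Gamma_u(t,s)=\frac{\langle Q_u(s,t)\wedge a_u(s),\omega\rangle}{|\omega|^2}$$
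is Lipschitz, and it is a $C^1$ function of $u$ in the Lipschitz norm. Put $\kappa_u(t)=\Lambda_u(t,t)$. The difference $\Gamma_u(t,s)-\kappa_u(t)/(t-s)$ is bounded, and its derivative in $t$ is $O(|t-s|^{-1})$. It therefore defines a compact operator on $L^2$ that maps $L^\infty$ into $\mathcal H$.

Fix $u\in\mathcal U\cap\mathcal H_0$ and work along $\tau u$ as in Section 4. Let $G$ be the principal value operator with kernel $\Gamma_{\tau u}$, and write $\kappa=\kappa_{\tau u}$. Then $G$ is a $C^1$ curve of operators on $L^2$, and $g=G(u)$ is a continuous curve in $\mathcal H$. Integration of (2.4) gives, for $t\ne s$,
$$\dot\Gamma(t,s)=\mathrm{p.v.}\int\Gamma(t,r)u(r)\Gamma(r,s)\,dr+\Gamma(t,s)(g(s)-g(t)).$$
It follows that the operator
$$Z=\dot G-GuG-Gg+gG$$
satisfies $\langle Zv,w\rangle=0$ for smooth $v,w\in\mathcal H_0$ with disjoint supports. To justify the change in the order of integration, split $u$ into a part vanishing near the support of $v$ and a part vanishing near the support of $w$. Each resulting term contains only one singular integral. Thus $Z$ commutes with the indicators of subintervals of $[0,1]$, and so it is multiplication by a function $z\in L^\infty$.

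We identify $z$ by calculating modulo compact operators. The commutator $Gg-gG$ is compact, and so is $GuG+\pi^2\kappa^2u$ by (2.5). Hence
$$\dot\kappa H+\pi^2\kappa^2u-z$$
is compact. Apply its complexification to $\varphi(t)e^{i\xi t}$, with $\varphi\in C_c^\infty(0,1)$ and $\xi\to\pm\infty$. These functions tend weakly to zero, and $H$ acts on them as $\mp i\pi$ up to an error tending to zero in $L^2$. We conclude that $\dot\kappa=0$ and $z=\pi^2\kappa^2u$. In particular, $\kappa=\kappa_0$ along the ray.

Equation (4.6) remains valid on $L^2$, as is seen by integrating (1.2) over $|s-t|>\varepsilon$ and letting $\varepsilon\to0$. Define $h,B,X$ by (4.7). Then $h$ is positive and belongs to $\mathcal H$, the equations (4.8) hold, and
$$\dot B=BuB+\pi^2\kappa^2u.$$
Write $C=C_{\tau u}$ and $S=S_{\tau u}$, so that $\dot S=uC$ and $\dot C=-\pi^2\kappa^2uS$. Direct differentiation shows that both operators
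$$M=C+SB,\qquad\widetilde M=CB-\pi^2\kappa^2S$$
solve $\dot Y=YuB$. Therefore $\widetilde M=KM$ and $X=F'(0)M$, where $K$ is the value of $G$ at $\tau=0$. Moreover,
$$\frac d{d\tau}(Sh)=M(uh),\qquad\frac d{d\tau}(Ch)=\widetilde M(uh).$$
Integrating in $\tau$ and using (4.8), we obtain (5.1) and (5.2).

For uniqueness, note that $V=C+BS$ satisfies $\dot V=BuV$ and $V(0)=I$, so it is invertible. Since
$$(C-KS)V=C^2+(CB-KM)S=C^2+\pi^2\kappa^2S^2=I,$$
the operator $C-KS$ is invertible as well.

(iii) ⇒ (i). We prove the last assertion of the theorem, which contains (i). It suffices to show that if $u_0,u_1\in\mathcal U$ satisfy (5.3) and $0<\gamma<1$, then
$$F(u)=(1-\gamma)F(u_0)+\gamma F(u_1)\quad\text{for some }u\in[u_0,u_1].\tag{5.4}$$

First let $u_0,u_1\in\mathcal H_0$ and $|\kappa|\,|u_1-u_0|<1$ everywhere. For fixed $t$ consider the plane curve $\Theta(\xi)=(C_\xi,S_\xi)$. We have $\det(\Theta(\xi),\Theta(\eta))=S_{\eta-\xi}$. As $\xi$ moves from $u_0(t)$ to $u_1(t)$, the ray through $\Theta(\xi)$ therefore sweeps once through a sector of angle less than $\pi$. Hence
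$$(1-\gamma)h_{u_0}\Theta(u_0)+\gamma h_{u_1}\Theta(u_1)=h\,\Theta(u)$$
for a unique $h(t)>0$ and a unique $u(t)$ between $u_0(t)$ and $u_1(t)$. Since $\det(\Theta,\Theta')=1$, these numbers depend smoothly on the values of $\kappa,u_0,u_1,h_{u_0},h_{u_1}$. Thus $u\in\mathcal H_0$. By linearity $h$ solves (5.1), so $h=h_u$, and (5.2) gives (5.4).

A general pair can be approximated in $L^1$ by pairs of this kind without increasing the uniform norms: mollify both functions and multiply them by a cutoff with maximum less than $1$. The corresponding solutions of (5.4) have a subsequence $u^j$ converging weak* to some $u\in[u_0,u_1]$. We have
$$F(u^j)-F(u)=\int_0^1\bar a_j\,(u^j-u)\,dt,$$
where $\bar a_j$ is the average of the first kernel over the segment from $u$ to $u^j$. By Assumption 5.1, the functions $\bar a_j$ lie in a compact subset of $C[0,1]$. Hence $F(u^j)\to F(u)$. Since $F$ is also Lipschitz in the $L^1$ norm, (5.4) passes to the limit. □

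**Remark 5.1.** The singular case occurs, and the constant in (5.3) cannot be increased. For $m\ge4$ define $F=(F_1,\dots,F_m)$ by Markov's exponential transform [8]:
$$\exp\int_0^1\frac{u(t)}{\zeta-t}\,dt=1+\sum_{j\ge1}F_j(u)\zeta^{-j}.$$
The curve $a_u(t)$ is an invertible linear image of $(1,t,\dots,t^{m-1})$, and
$$Q_u(s,t)=\frac{a_u(t)-a_u(s)}{t-s}.$$
Thus Theorem 5.1 applies for every $\rho$, with $K=H$ and $\kappa=1$. On the other hand, $F_1=\int u\,dt$ and $F_2=\int tu\,dt+F_1^2/2$. Under the constraint $0\le u\le\Delta$, the projection of the image onto the first two coordinates has the upper boundary
$$y_2=y_1+\frac12\Bigl(1-\frac1\Delta\Bigr)y_1^2,\qquad0\le y_1\le\Delta.$$
For $\Delta>1$ this function is strictly convex, so the image is not convex.
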